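\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\Large\textbf{The best Weyl-type relative bound for non-Hermitian perturbations of Hermitian matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
Let $A=A_1A_2=A_2A_1$ be Hermitian and let $E=A_1KA_2$ with $\|K\|\le k\le 1$. If $A$ is non-singular and $E$ is Hermitian, the eigenvalues of $A$ and $A+E$ are known to pair up with relative error at most $k$. We find the best such bound when $E$ need not be Hermitian, for $A$ of any rank and inertia. If $A$ has $p$ positive eigenvalues, the best constant for them is an explicit trigonometric expression, which for fixed $k>0$ grows like $p^{(2/\pi)\arcsin k}$. A real example attains it whenever $0<k<1$, and no bound exists for $k>1$ already in order two. As a limiting case, we obtain the best constant in Kahan's absolute bound for arbitrary perturbations of Hermitian matrices, in every dimension.

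\textbf{Keywords:} Relative perturbation bounds; Nearly Hermitian matrices; Optimal matching distance; Triangular truncation; Lagrange interpolation

\textbf{AMS subject classification:} 15A18, 15A42, 15A60

\section{Introduction}
Given a non-singular Hermitian matrix $A=A_1A_2=A_2A_1$ with eigenvalues $\lambda_i$, the relative size of a perturbation $E$ can be measured by $k=\|A_1^{-1}EA_2^{-1}\|$. Two kinds of bounds on the eigenvalues $\mu_j$ of $A+E$ use this quantity. The Bauer--Fike type bound of Eisenstat and Ipsen [4, Corollary 2.4] allows any $E$ and places every $\mu_j$ in one of the discs $|z-\lambda_i|\le k|\lambda_i|$, but some discs may be left empty. A Weyl-type bound gives a one-to-one pairing with
\begin{equation}\label{weyl}
|\mu_i-\lambda_i|\le k|\lambda_i|
\end{equation}
for all $i$. Following [3, 13], Ma [9, Theorem 2.5] proves \eqref{weyl} for all these factorisations when $k\le1$ and $E$ is Hermitian, together with a version for singular $A$. The corresponding bound for singular values [9, Theorem 4.1] needs no symmetry of $E$. Our goal is to determine exactly how much of \eqref{weyl} survives when $E$ is not Hermitian.

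For $0\le k\le1$ and $N\ge1$, put $\theta=\arcsin k$, $\alpha_j=(2j-1)\pi/(2N)$ and
\begin{equation}\label{delta}
\delta_N(k)=\prod_{j=1}^N\left(1+\frac{\sin(\theta/N)}{\sin\alpha_j}\right)-1,
\qquad
c_N=\lim_{k\to0}\frac{\delta_N(k)}{k}=\frac1N\sum_{j=1}^N\frac1{\sin\alpha_j}.
\end{equation}
We will show that for $k\le 1$ the best replacement for $k$ in \eqref{weyl} is $\delta_N(k)$, where $N$ is the number of eigenvalues of $A$ with the same sign as $\lambda_i$. The quantity $1+\delta_N(k)$ has order $N^{2\theta/\pi}$, so no dimension-free bound holds for any fixed $k>0$. For comparison, the usual continuity argument applied to the discs of [4] gives $(1+k)^N/(1-k)^{N-1}-1$, which is exponential in $N$. Relative pairings for non-Hermitian perturbations also appear in [4, 8], but they use the Frobenius norm and involve further condition numbers.

The absolute version of this question goes back to Kahan [7], who paired the eigenvalues of a Hermitian $A$ of order $n$ and an arbitrary $A+E$ to within $(\log_2n+2.038)\|E\|$, and showed that a logarithm is needed; see also Sch\"onhage [12]. Pokrzywa's sharp inequality [11] for matrices with real spectrum improves the constant to $\gamma_n+2$, where $\gamma_n=\frac2n\sum_{j\le n/2}\cot\frac{(2j-1)\pi}{2n}$. The special case in which $A+E$ is nilpotent was recently settled in [5], with the constant $\gamma_{2n}$, which equals $c_n$. We will prove that $c_n$ is the best constant without any assumption on the spectrum of $A+E$.

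In Section 2 we establish the relative bound. Like Kahan we use the Schur form, and like Mathias [10] we treat triangular truncation as a Hadamard product. The relative problem needs a different multiplier, which we build from shifted Chebyshev nodes, and the exact constant needs a separate treatment of non-real eigenvalues. In Section 3 we construct the extremal example and examine the hypotheses. In Section 4 we derive the absolute bound.

\textbf{Preliminaries.} We write $\|\cdot\|$ for the 2-norm and $X\le Y$ when $Y-X$ is positive semi-definite. Eigenvalues are counted with algebraic multiplicity. A compression of $X$ is a matrix $Q^*XQ$ with $Q^*Q=I$. We use Cauchy interlacing and the fact that $XY$ and $YX$ have the same eigenvalues for square $X,Y$ [6].

Let $0<k<1$, and let $\mathcal G$ be the set of square matrices $G$ with $\|G-I\|\le k$, that is,
\[
G^*G-G-G^*+(1-k^2)I\le0 .
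\]
This set is closed under compression. A congruence by $G^{-1}$ shows that it is also closed under $G\mapsto(1-k^2)G^{-1}$. We call $(A,B)$ a \emph{$k$-pair} if $A$ is positive definite and $B=A^{1/2}GA^{1/2}$ with $G\in\mathcal G$. In that case $(A^{-1},(1-k^2)B^{-1})$ is a $k$-pair too, and
\begin{equation}\label{ric}
B^*A^{-1}B-B-B^*+(1-k^2)A\le0 .
\end{equation}

\section{Weyl-type relative bounds for arbitrary perturbations}
\subsection{The main bound}

\begin{theorem}\label{main}
Let $A$ be Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$, of which $p$ are positive and $q$ are negative. Let $A=A_1A_2=A_2A_1$ and $E=A_1KA_2$, where $\|K\|\le k\le1$. Then the eigenvalues $\mu_1,\dots,\mu_n$ of $A+E$ can be numbered so that $\mu_i=0$ when $\lambda_i=0$, and
\[
|\mu_i-\lambda_i|\le\delta_p(k)|\lambda_i|\quad\text{when }\lambda_i>0,
\qquad
|\mu_i-\lambda_i|\le\delta_q(k)|\lambda_i|\quad\text{when }\lambda_i<0 .
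\]
\end{theorem}

\begin{remark}
For non-singular $A$, the hypothesis on $E$ is just $\|A_1^{-1}EA_2^{-1}\|\le k$. For singular $A$, it says that $\|A_1^+EA_2^+\|\le k$, where $^+$ denotes the pseudo inverse, and that the ranges of $E$ and $E^*$ lie in those of $A_1$ and $A_2^*$ respectively.
\end{remark}

In the next two subsections we fix $0<k<1$ and $N\ge1$, and write
\[
\delta=\delta_N(k),\qquad C=1+\delta,\qquad g=\frac{1+\delta}{1+k}.
\]
We have $\delta=k$ when $N=1$. For $N\ge2$ we will need a lower estimate. Recall that $\sum_j\sin\alpha_j=1/\sin(\pi/2N)$ and $\sum_j\sin^{-2}\alpha_j=N^2$. The first identity and the Cauchy--Schwarz inequality give $c_N\ge N\sin(\pi/2N)\ge\sqrt2$. Expanding the product in \eqref{delta} up to second order and using $\sin(\theta/N)\ge k/N$, we get
\[
\delta\ge c_Nk+\tfrac12(c_N^2-1)k^2\ge\sqrt2\,k+\tfrac12k^2 .
\]
Since $g\le1+\delta-k$, it follows that for $N\ge2$,
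\begin{equation}\label{room}
2\delta(\delta-k)-gk^2\ge(\delta-k)(2\delta-k^2)-k^2\ge(3-2\sqrt2)k^2>0 .
\end{equation}

\subsection{A bound for triangular matrices}
Both the bound and the example come from one interpolation formula. Let $\beta_j=\alpha_j+\theta/N$, so that $0<\beta_1<\dots<\beta_N<\pi$.

\begin{lemma}\label{quad}
There are $w_1,\dots,w_N>0$ such that
\begin{equation}\label{lag}
\sum_j(-1)^{j-1}w_jf(\cos\beta_j)=f(1)
\end{equation}
for every polynomial $f$ of degree less than $N$. With $d_j=w_j\tan(\beta_j/2)$, they satisfy
\begin{align}
\sum_jw_j\sin(s\beta_j-\theta)&=\begin{cases}1-C,&s=0,\\1,&s=1,\dots,2N-1,\end{cases}\label{sin}\\
\sum_jd_j\cos(s\beta_j-\theta)&=\begin{cases}C,&s=0,\\0,&s=1,\dots,2N-1.\end{cases}\label{cos}
\end{align}
\end{lemma}

\begin{proof}
The nodes $x_j=\cos\beta_j$ decrease and are less than $1$, so the $j$th Lagrange basis polynomial has sign $(-1)^{j-1}$ at $1$. Taking $w_j$ to be its absolute value there gives \eqref{lag}. Next,
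\[
\prod_j(1-x_j)=\prod_j2\sin\frac{\beta_j}2\sin\frac{\beta_{N+1-j}}2=\prod_j\Big(\sin\alpha_j+\sin\frac\theta N\Big)=2^{1-N}C,
\]
because $\prod_j\sin\alpha_j=2^{1-N}$. If $f$ has degree $N$ and leading coefficient $a$, we can apply \eqref{lag} to $f(x)-a\prod_j(x-x_j)$. The left side of \eqref{lag} for $f$ is therefore $f(1)-2^{1-N}aC$.

Since $N\beta_j-\theta=(j-\frac12)\pi$,
\begin{align*}
\sin(s\beta_j-\theta)&=(-1)^{j-1}\cos((N-s)\beta_j),\\
\cos(s\beta_j-\theta)&=(-1)^{j-1}\sin((N-s)\beta_j).
\end{align*}
The functions $\cos((N-s)\beta)$ and $\tan(\beta/2)\sin((N-s)\beta)$ are polynomials in $\cos\beta$ of degree at most $|N-s|$, with values $1$ and $0$ at $\beta=0$. For $s=0$ their leading coefficients are $2^{N-1}$ and $-2^{N-1}$. This gives \eqref{sin} and \eqref{cos}.
\end{proof}

\begin{lemma}\label{tri}
Let $(A,B)$ be a $k$-pair of order at most $N$, where $B$ is upper triangular with diagonal entries $\mu_a$. Then $\re\mu_a>0$ and
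\[
\frac{1-k^2}{C}\,\diag\Big(\re\frac1{\mu_a}\Big)\le A^{-1}\le C\,\diag\Big(\re\frac1{\mu_a}\Big).
\]
\end{lemma}

\begin{proof}
Since $|y^*(B-A)z|\le k\|A^{1/2}y\|\|A^{1/2}z\|$, all vectors $y,z$ satisfy
\begin{equation}\label{yz}
y^*Az+z^*Ay-k\,y^*Ay-k\,z^*Az\le2\re y^*Bz .
\end{equation}
Put $\varphi_{ja}=\sin((a-\frac12)\beta_j)$ and $\psi_{ja}=\cos((a-\frac12)\beta_j-\theta)$. The product formulas for sine and cosine give
\begin{align*}
\varphi_{ja}\psi_{jb}+\psi_{ja}\varphi_{jb}-k\varphi_{ja}\varphi_{jb}-k\psi_{ja}\psi_{jb}&=(1-k^2)\sin((a+b-1)\beta_j-\theta),\\
2\varphi_{ja}\psi_{jb}&=\sin((a+b-1)\beta_j-\theta)-\sin((b-a)\beta_j-\theta).
\end{align*}
Multiply by $w_j$ and sum over $j$. By \eqref{sin}, the first expression sums to $1-k^2$ for all $a,b$. The second sums to $0$ when $a<b$ and to $C$ when $a=b$.

Given a vector $x$, take $y_a=\varphi_{ja}x_a$ and $z_a=\psi_{ja}x_a$ in \eqref{yz}, and form the same weighted sum. As $B_{ab}=0$ for $a>b$, we obtain $(1-k^2)x^*Ax\le C\sum_a|x_a|^2\re\mu_a$. Thus
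\begin{equation}\label{half}
(1-k^2)A\le C\,\diag(\re\mu_a).
\end{equation}
In particular $\re\mu_a>0$. Inverting \eqref{half} and using $1/\re\mu_a\ge\re(1/\mu_a)$ gives the lower bound. Applying \eqref{half} to $(A^{-1},(1-k^2)B^{-1})$ gives the upper bound.
\end{proof}

\subsection{Non-real eigenvalues}
For $\re\mu>0$ and $\varepsilon>0$, define the interval
\begin{equation}\label{J}
J_\varepsilon(\mu)=\{h>0:|\mu h-1|\le\varepsilon\}
=\Big\{h>0:\ h+\frac{1-\varepsilon^2}{|\mu|^2h}\le2\re\frac1\mu\Big\}.
\end{equation}
We want to pair $\mu$ with an eigenvalue of $A^{-1}$ in $J_\delta(\mu)$. When $\delta<1$ and $\mu$ is not real, this interval ends before $C\re(1/\mu)$, so Lemma \ref{tri} is not enough. We strengthen it by moving eigenvalues to the real axis with rank-one changes of the kind used by Brauer [2].

\begin{lemma}\label{move}
Let $(A,B)$ be a $k$-pair of order at most $N$, and let $S$ be an invariant subspace on which $B$ has eigenvalues $\mu_1,\dots,\mu_m$. Then each $J_k(\mu_i)$ is non-empty. If they all lie in $[l_0,u_0]$, there is a positive definite $R$ on $S^\perp$ such that, with respect to $S\oplus S^\perp$,
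\[
\frac{l_0}{g}I\oplus(1-\delta)R\le A^{-1}\le gu_0I\oplus(1+\delta)R .
\]
\end{lemma}

\begin{proof}
Let $e\in S$ be a unit vector with $Be=\mu e$, and put $h=e^*A^{-1}e$. Evaluating \eqref{ric} at $e$ and using $e^*Ae\ge1/h$ shows that $h\in J_k(\mu)$. Write $J_k(\mu)=[l,u]$.

For $|\omega|=1$, the matrix $U=I+(\omega-1)h^{-1}A^{-1/2}ee^*A^{-1/2}$ is unitary. Hence
\[
B'=A+A^{1/2}UA^{-1/2}(B-A)=B+(\omega-1)h^{-1}ee^*A^{-1}(B-A)
\]
also forms a $k$-pair with $A$. We have $B'e=\mu'e$ with $\mu'=h^{-1}+\omega(\mu-h^{-1})$. The range of $B'-B$ lies in the span of $e$. So $S$ remains invariant, and the other eigenvalues and the compression to $S^\perp$ do not change.

We can choose $\omega$ so that $\mu'$ is either of the positive numbers $\mu_\pm=h^{-1}\pm|\mu-h^{-1}|$. Both functions $\lambda\mapsto\lambda\pm|\mu-\lambda|$ are non-decreasing, and $1/u\le h^{-1}\le1/l$. Therefore
\[
\mu_+\ge\frac{1+k}{u}\ge\frac{1+k}{u_0},\qquad \frac1{\mu_-}\ge\frac{l}{1-k}\ge\frac{l_0}{1-k}.
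\]
Fix an orthonormal basis of $S^\perp$ in which the compression of $B$ is upper triangular, with diagonal entries $\nu_a$, and let $R=\diag(\re(1/\nu_a))$. Replace $\mu_1,\dots,\mu_m$ one after another, always choosing $\mu_+$, and triangularise the resulting matrix on $S$ by a unitary change of basis. Lemma \ref{tri} then gives the upper bound. Starting again from $B$ and always choosing $\mu_-$ gives the lower bound, since $(1-k^2)/C\ge1-\delta$.
\end{proof}

One interval $J_\delta(\mu_i)$ can lie strictly inside another, so separate upper and lower bounds do not yet give a pairing. The next result controls both ends at once.

\begin{lemma}\label{window}
Suppose $\delta<1$, and let $A,B,S$ be as in Lemma \ref{move}. If $J_\delta(\mu_i)\subset[l,u]$ for $i=1,\dots,m$, where $l>0$, then
\[
x^*(A^{-1}+luA)x\le(l+u)\,x^*x\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{proof}
If $N=1$, the scalar $A^{-1}$ lies in $[l,u]$ and the claim follows. Let $N\ge2$. After scaling $A$ and $B$, we can assume $[l,u]=[1-\rho,1+\rho]$ with $\rho<1$. Put $H=A^{-1}$ and partition matrices according to $S\oplus S^\perp$. We have to show that
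\begin{equation}\label{goal}
H_{11}+(1-\rho^2)A_{11}\le2I .
\end{equation}
We will use the observation behind the Kantorovich inequality. If $M$ is positive definite, $0\le s<1$ and $(1-s)(I\oplus M)\le Y\le(1+s)(I\oplus M)$, then
\begin{equation}\label{kant}
Y_{11}+(1-s^2)(Y^{-1})_{11}\le2I .
\end{equation}
Indeed, $Z=(I\oplus M)^{-1/2}Y(I\oplus M)^{-1/2}$ has its spectrum in $[1-s,1+s]$, so $Z+(1-s^2)Z^{-1}\le2I$, and we take the leading block.

\emph{Step 1: locating $J_k(\mu)$.} Let $\mu$ be one of the $\mu_i$. The points $1\pm\rho$ are not interior to $J_\delta(\mu)$, so by \eqref{J},
\[
2\re\frac1\mu-(1+s)\le\frac{(1-\delta^2)(1-s)}{|\mu|^2(1-\rho^2)}
\]
for $s=\pm\rho$. Both sides are affine in $s$, so this holds for all $|s|\le\rho$. If $1+s\in J_k(\mu)$, then $|s|\le\rho$ and the left side is at least $(1-k^2)/(|\mu|^2(1+s))$. It follows that
\[
J_k(\mu)\subset[1-\rho_1,1+\rho_1],\qquad\text{where}\quad 1-\rho_1^2=\frac{1-k^2}{1-\delta^2}(1-\rho^2).
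\]
Such a $\rho_1\ge0$ exists because $J_k(\mu)$ is non-empty.

Suppose that $\rho\le\delta$. Then $t=k-\rho_1\ge0$. Define $\rho'=g(1+\rho_1)-1=\delta-gt$, which lies in $(0,\delta]$ since $g>1$. A direct calculation gives
\begin{equation}\label{ratio}
\frac{1-\rho^2}{1-\rho'^2}=\frac{(1-\delta)(1-k+t)}{(1-k)(1-\delta+gt)}=1-\frac{2t(\delta-k)}{(1-k^2)(1-\rho')},
\end{equation}
so $\rho'\le\rho$. Also $(1-\rho_1)/g+g(1+\rho_1)\ge g+1/g\ge2$. Hence
\begin{equation}\label{incl}
\big[g^{-1}\min J_k(\mu),\ g\max J_k(\mu)\big]\subset[1-\rho',1+\rho']\subset[1-\rho,1+\rho].
\end{equation}

\emph{Step 2: the case $\rho>\delta$.} By \eqref{J}, the interval $J_\delta(\mu_i)$ has midpoint $\re(1/\mu_i)$, and the product of its endpoints is $(1-\delta^2)/|\mu_i|^2$. So its half-length is at most $\delta$ times its midpoint. We may therefore rescale and apply \eqref{incl} with $J_\delta(\mu_i)$ itself in place of $[l,u]$. This shows that $[g^{-1}\min J_k(\mu_i),g\max J_k(\mu_i)]\subset J_\delta(\mu_i)$ for each $i$. Lemma \ref{move} now gives $(1-\rho)(I\oplus R)\le H\le(1+\rho)(I\oplus R)$, and \eqref{goal} follows from \eqref{kant}.

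\emph{Step 3: the case $\rho\le\delta$.} By \eqref{incl} and Lemma \ref{move},
\[
(1-\rho')I\oplus(1-\delta)R\le H\le(1+\rho')I\oplus(1+\delta)R .
\]
Let $Y=H+\big(0\oplus(\delta/\rho'-1)R\big)$. Then \eqref{kant} applies with $s=\rho'$ and $M=(\delta/\rho')R$, so
\begin{equation}\label{near}
H_{11}+(1-\rho'^2)(Y^{-1})_{11}\le2I .
\end{equation}
It remains to compare $(Y^{-1})_{11}$ with $A_{11}$. From $R\le H_{22}/(1-\delta)$ we get $Y_{22}\le H_{22}/\sigma$, where
\[
\sigma=\frac{\rho'(1-\delta)}{\delta(1-\rho')},\qquad1-\sigma=\frac{gt}{\delta(1-\rho')}\ge0 .
\]
Since $S$ is invariant, the leading block of \eqref{ric} gives
\[
(1-k^2)A_{11}\le B_{11}+B_{11}^*-B_{11}^*H_{11}B_{11}\le H_{11}^{-1},
\]
where the last step completes a square. Thus $H_{11}\le A_{11}^{-1}/(1-k^2)$. Using $A_{11}^{-1}=H_{11}-H_{12}H_{22}^{-1}H_{21}$, we obtain
\[
\big((Y^{-1})_{11}\big)^{-1}=H_{11}-H_{12}Y_{22}^{-1}H_{21}\le(1-\sigma)H_{11}+\sigma A_{11}^{-1}\le(1+\eta)A_{11}^{-1},
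\]
where, by \eqref{room},
\[
\eta=\frac{(1-\sigma)k^2}{1-k^2}=\frac{gk^2t}{\delta(1-k^2)(1-\rho')}\le\frac{2t(\delta-k)}{(1-k^2)(1-\rho')} .
\]
Hence $(Y^{-1})_{11}\ge(1-\eta)A_{11}$, while $(1-\rho'^2)(1-\eta)\ge1-\rho^2$ by \eqref{ratio}. Substituting these into \eqref{near} gives \eqref{goal}.
\end{proof}

\subsection{Proof of the main bound}
\begin{proof}[Proof of Theorem \ref{main}]
The case $k=0$ is trivial. The case $k=1$ follows from $k<1$ by applying the result to $sK$ and letting $s\uparrow1$, since eigenvalues are continuous and there are finitely many pairings. Assume $0<k<1$.

The matrix $A+E=A_1(I+K)A_2$ has the same eigenvalues as $A(I+K)$. In an eigenbasis of $A$, the latter is block triangular, with a zero block corresponding to the kernel of $A$. So it suffices to consider the eigenvalues of $AG$, where $A$ is non-singular and $G\in\mathcal G$. Put $H=A^{-1}$.

If $AGx=\mu x$ with $\|x\|=1$, then $\mu\,x^*Hx=x^*Gx$ lies within $k$ of $1$. Hence $\re\mu\ne0$, and $J_k(\mu)$ is non-empty if $\re\mu>0$. Deforming $G$ linearly to $I$, we conclude that
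\begin{equation}\label{inertia}
\text{$AG$ and $A$ have equally many eigenvalues in the open right half-plane.}
\end{equation}
We will pair these $p$ eigenvalues; the others are handled by passing to $-A$. Take $N=p$ and $\delta=\delta_p(k)$.

We use Hall's marriage theorem, as is usual for matching distances [1, Chapter VI]. It suffices to show that, for any $m$ eigenvalues $\mu_1,\dots,\mu_m$ of $AG$ in the right half-plane, the set $\mathcal J=\bigcup_iJ_\delta(\mu_i)$ contains at least $m$ eigenvalues of $H$. By treating its connected components separately, we can assume that $\mathcal J$ is an interval.

Let the orthonormal columns of $Q$ span an invariant subspace $S$ of $AG$ for these eigenvalues. Then $GQ=HQT$, where $T$ has eigenvalues $\mu_1,\dots,\mu_m$. The subspace $HS$ is invariant under $GA$, so for an orthonormal basis $W$ of it we have $AW=G^{-1}WT'$ with $T'$ similar to $T$. Put $H'=Q^*HQ$ and $A'=W^*AW$. Then
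\[
H'T=Q^*GQ,\qquad T'=(W^*G^{-1}W)^{-1}A' .
\]
Both $Q^*GQ$ and $(W^*G^{-1}W)^{-1}$ belong to $\mathcal G$. So $H'$ and $A'$ are non-singular, and they are positive definite by \eqref{inertia}. Therefore each of $H'^{-1}$ and $A'$ is the first member of a $k$-pair of order $m\le p$ whose second member has eigenvalues $\mu_1,\dots,\mu_m$.

\emph{Case 1: $\delta\ge1$.} Let $\xi_i=\re(1/\mu_i)$. If $0<h\le C\xi_i$, then
\[
|\mu_ih-1|^2=1+|\mu_i|^2h(h-2\xi_i)\le1+|\mu_i|^2\xi_i^2(\delta^2-1)\le\delta^2 .
\]
Thus $\mathcal J$ contains $(0,u]$, where $u=C\max_i\xi_i$. Lemma \ref{tri}, applied in a Schur basis, gives $A'\ge u^{-1}I$. By interlacing, $A$ has at least $m$ eigenvalues in $[1/u,\infty)$, as required.

\emph{Case 2: $\delta<1$ and $m=p$.} Write $\mathcal J=[l,u]$. Lemma \ref{window}, with the whole space as the invariant subspace, shows that the spectra of $H'$ and $A'^{-1}$ lie in $[l,u]$. By interlacing, all $p$ positive eigenvalues of $H$ are at least $l$, and all $p$ positive eigenvalues of $A$ are at least $1/u$. So $H$ has $p$ eigenvalues in $[l,u]$.

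\emph{Case 3: $\delta<1$ and $m<p$.} Again write $\mathcal J=[l,u]$. Fix $x\in S$, and choose a unit vector $e\perp S$ such that $S_1=S+\mathbb Ce$ contains $Hx$. Let $G_1$ and $H_1$ be the compressions of $G$ and $H+\tau ee^*$ to $S_1$. Since $H'$ is positive definite, so is $H_1$ for large $\tau$. We have $G_1Q=H_1QT$ and $H_1x=Hx$.

Thus $(H_1^{-1},H_1^{-1/2}G_1H_1^{-1/2})$ is a $k$-pair of order $m+1\le p$. Its second member has the invariant subspace $H_1^{1/2}S$, with eigenvalues $\mu_1,\dots,\mu_m$. Applying Lemma \ref{window} to the vector $H_1^{1/2}x$, we get
\[
\|Hx\|^2-(l+u)\,x^*Hx+lu\|x\|^2\le0 .
\]
As $x\in S$ was arbitrary, $(H-lI)(H-uI)$ is negative semi-definite on an $m$-dimensional subspace. Hence $H$ has at least $m$ eigenvalues in $[l,u]$.
\end{proof}

\section{Sharpness of the main result}
\subsection{An extremal example}
The upper bound used \eqref{sin}. Its companion \eqref{cos} produces a perturbation that collapses the whole spectrum to one point, as far from an eigenvalue of $A$ as Theorem \ref{main} permits.

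\begin{theorem}\label{example}
For every $N\ge1$ and $0<k<1$, there are a real positive definite $N\times N$ matrix $A$ and a real orthogonal matrix $O$ such that $1$ is an eigenvalue of $A$, while every eigenvalue of $A+kA^{1/2}OA^{1/2}$ equals $1+\delta_N(k)$.
\end{theorem}

\begin{proof}
With the notation of Lemma \ref{quad}, define $N\times N$ matrices $X$ and $Y$ by
\[
X_{aj}=\sqrt{\frac{2d_j}{\cos\theta}}\,\cos\big((a-\tfrac12)\beta_j\big),\qquad
Y_{aj}=\sqrt{\frac{2d_j}{\cos\theta}}\,\sin\big((a-\tfrac12)\beta_j-\theta\big),
\]
and let $A=XX^T$ and $E=kXY^T$. The quotient $\cos((a-\frac12)\beta)/\cos(\beta/2)$ is a polynomial $f_a(\cos\beta)$ of exact degree $a-1$, with $f_a(1)=1$. Since the nodes $\cos\beta_j$ are distinct, $X$ is non-singular and $A$ is positive definite.

From $\cos s\cos t-\sin(s-\theta)\sin(t-\theta)=\cos\theta\cos(s+t-\theta)$ and \eqref{cos},
\[
(XX^T-YY^T)_{ab}=2\sum_jd_j\cos((a+b-1)\beta_j-\theta)=0 .
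\]
So $A^{-1/2}X$ and $A^{-1/2}Y$ are orthogonal, and $E=kA^{1/2}OA^{1/2}$ with $O$ orthogonal.

Next, $\cos t+k\sin(t-\theta)=\cos\theta\cos(t-\theta)$, which leads to
\begin{align*}
(A+E)_{ab}&=2\sum_jd_j\cos\big((a-\tfrac12)\beta_j\big)\cos\big((b-\tfrac12)\beta_j-\theta\big)\\
&=\sum_jd_j\big[\cos((a+b-1)\beta_j-\theta)+\cos((b-a)\beta_j-\theta)\big].
\end{align*}
By \eqref{cos}, $A+E$ is lower triangular with all diagonal entries equal to $C=1+\delta_N(k)$.

Finally,
\[
\sum_{b=1}^N\cos\big((b-\tfrac12)\beta_j\big)=\frac{\sin N\beta_j}{2\sin(\beta_j/2)}=\frac{(-1)^{j-1}\cos\theta}{2\sin(\beta_j/2)} .
\]
Hence the $a$th row sum of $A$ is $\sum_j(-1)^{j-1}w_jf_a(\cos\beta_j)$, which is $1$ by \eqref{lag}. So $1$ is an eigenvalue of $A$.
\end{proof}

\begin{corollary}
For every order, inertia and $0<k\le1$, the constant $\delta_p(k)$ in Theorem \ref{main} cannot be decreased if $p\ge1$, and $\delta_q(k)$ cannot be decreased if $q\ge1$.
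\end{corollary}

\begin{proof}
Let $k<1$. Take the example with $N=p$, and append an unperturbed diagonal block with $q$ entries $-\delta_p(k)$ and $n-p-q$ zeros. The zero eigenvalues are paired with each other, and every other eigenvalue of $A+E$ is at distance at least $\delta_p(k)$ from $1$. The claim for $\delta_q(k)$ follows by changing signs, and the case $k=1$ follows by letting $k\uparrow1$.
\end{proof}

\begin{remark}
The eigenvalues of $A+A_1KA_2$ do not depend on the commuting factorisation. So the same example is extremal for $\|A^{-1}E\|$, $\|EA^{-1}\|$ and every other choice of $k$ in [9, Theorem 2.5].
\end{remark}

\subsection{Growth of the constant and the role of the hypotheses}
Let $t_j=\sin(\theta/N)/\sin\alpha_j$, so that $\sum_jt_j=Nc_N\sin(\theta/N)$ and $\sum_jt_j^2\le\theta^2$. Since $1/\sin\alpha-1/\alpha-1/(\pi-\alpha)$ is bounded on $(0,\pi)$, we have $c_N=\frac2\pi\log N+O(1)$. Using $t-t^2/2\le\log(1+t)\le t$, we obtain
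\[
\log\big(1+\delta_N(k)\big)=\frac{2\arcsin k}{\pi}\log N+O(k)
\]
uniformly for $N\ge1$ and $0\le k\le1$. For example, with $k=1/2$ the worst relative error has order $N^{1/3}$.

Neither hypothesis on $E$ can simply be dropped. Take $A_1=A_2=A^{1/2}$. For $k>1$, let $t=\sqrt{k^2-1}$ and
\[
A=\begin{bmatrix}1&0\\0&\varepsilon^2\end{bmatrix},\qquad K=\begin{bmatrix}-1&t\\t&1\end{bmatrix}.
\]
Then $\|K\|=k$, and $A+E$ has eigenvalues $\varepsilon^2\pm\sqrt{\varepsilon^4+t^2\varepsilon^2}$. Both are at relative distance at least $t/\varepsilon$ from $\varepsilon^2$, which is unbounded as $\varepsilon\downarrow0$. For the range condition, let $A=\diag(1,0)$, and let $E$ have zero diagonal and both off-diagonal entries equal to a real number $s$. Then $A_1^+EA_2^+=0$, but the eigenvalues $\frac12\pm\sqrt{\frac14+s^2}$ of $A+E$ are arbitrarily far from $1$.

\section{The best constant in Kahan's absolute bound}
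A large shift turns an absolute perturbation into a small relative one, so Theorem \ref{main} also settles the absolute problem. The lower bound below is already contained in the nilpotent case [5]; we include a short derivation from Theorem \ref{example}.

\begin{theorem}
Let $A$ be Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $E$ be any $n\times n$ matrix. Then the eigenvalues of $A+E$ can be numbered so that
\[
|\mu_i-\lambda_i|\le c_n\|E\|\quad\text{for all }i,\qquad c_n=\frac1n\sum_{j=1}^n\frac1{\sin\frac{(2j-1)\pi}{2n}} .
\]
For every $n$, the constant $c_n$ is the smallest possible.
\end{theorem}

\begin{proof}
For $s>\|A\|+\|E\|$, apply Theorem \ref{main} to the positive definite matrix $A+sI$, with $A_1=A+sI$, $A_2=I$ and $k=\|E\|/(s-\|A\|)$. It gives a pairing with $|\mu_i-\lambda_i|\le\delta_n(k)(s+\|A\|)$. By \eqref{delta}, the right side tends to $c_n\|E\|$ as $s\to\infty$. Since there are finitely many pairings, one of them satisfies the limiting bound.

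In Theorem \ref{example} with $N=n$, every pairing moves the eigenvalue $1$ by $\delta_n(k)$. Applying \eqref{half} in a Schur basis gives $\|A\|\le(1+\delta_n(k))^2/(1-k^2)$, which tends to $1$ as $k\to0$. Since $\|E\|\le k\|A\|$, no constant smaller than $\lim_{k\to0}\delta_n(k)/k=c_n$ is possible.
\end{proof}

\section*{References}
[1] R. Bhatia, \textit{Matrix Analysis}, Springer, New York, 1997.

[2] A. Brauer, \textit{Limits for the characteristic roots of a matrix IV: Applications to stochastic matrices}, Duke Math. J. 19 (1952) 75--91.

[3] F.M. Dopico, J. Moro, J.M. Molera, \textit{Weyl-type relative perturbation bounds for eigensystems of Hermitian matrices}, Linear Algebra Appl. 309 (2000) 3--18.

[4] S.C. Eisenstat, I.C.F. Ipsen, \textit{Three absolute perturbation bounds for matrix eigenvalues imply relative bounds}, SIAM J. Matrix Anal. Appl. 20 (1998) 149--158.

[5] \textit{Herrero's conjecture and the distance from self-adjoint matrices to nilpotents}, preprint, arXiv:2612.45082.

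[6] R.A. Horn, C.R. Johnson, \textit{Matrix Analysis}, second ed., Cambridge University Press, Cambridge, 2013.

[7] W. Kahan, \textit{Spectra of nearly Hermitian matrices}, Proc. Amer. Math. Soc. 48 (1975) 11--17.

[8] W. Li, J.-X. Chen, \textit{The eigenvalue perturbation bound for arbitrary matrices}, J. Comput. Math. 24 (2006) 141--148.

[9] H. Ma, \textit{The extension of Weyl-type relative perturbation bounds to general Hermitian matrices}, preprint, arXiv:2308.09994.

[10] R. Mathias, \textit{The Hadamard operator norm of a circulant and applications}, SIAM J. Matrix Anal. Appl. 14 (1993) 1152--1167.

[11] A. Pokrzywa, \textit{Spectra of operators with fixed imaginary parts}, Proc. Amer. Math. Soc. 81 (1981) 359--364.

[12] A. Sch\"onhage, \textit{Arbitrary perturbations of Hermitian matrices}, Linear Algebra Appl. 24 (1979) 143--149.

[13] K. Veseli\'c, I. Slapni\v{c}ar, \textit{Floating-point perturbations of Hermitian matrices}, Linear Algebra Appl. 195 (1993) 81--116.

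\end{document}
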